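\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Singular Times of the Free Boundaries in Finite Horizon Time Inhomogeneous Singular Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal policy in a finite horizon singular control problem is often a reflection between the two free boundaries of a Dynkin game. We determine how irregular these boundaries can be when all the data are smooth. The model is a nondegenerate one dimensional diffusion with affine drift, a strictly convex holding cost, a convex terminal cost, and control costs that depend only on time and satisfy a monotonicity condition. We show that a compact set is the set of non-differentiability times of a free boundary, for some $C^\infty$ holding cost, if and only if its gaps pass an explicit integral test. The boundary can follow a prescribed continuous curve on that set. For costs of Gevrey class $\nu$ there is a threshold at $\nu=2$: the set has Hausdorff dimension zero if $\nu\leqslant2$, and it can have nearly full Lebesgue measure if $\nu>2$. In all these cases the value function is a classical solution of the Hamilton-Jacobi-Bellman equation.
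\end{abstract}

\section{Introduction}

In a singular control problem one steers a diffusion by a process of bounded variation and pays in proportion to the displacement. For convex costs in one dimension, the space derivative of the value function is the value of a stopping problem or of a Dynkin game, see, e.g., Karatzas and Shreve \cite{KS} and Dai and Yi \cite{DY}. The optimal policy reflects the state at the stopping boundaries. On a finite horizon these boundaries move, and their regularity in time is a basic question.

Many sufficient conditions for regularity are known. Friedman \cite{Fr75} and Schaeffer \cite{Sch76} obtained smoothness through the Stefan problem. De Angelis \cite{DA} gave conditions for continuity, and De Angelis and Stabile \cite{DS} for Lipschitz continuity. De Angelis and Lamberton \cite{DL} proved that Lipschitz boundaries are $C^1$ in a large time inhomogeneous class, provided that the forcing term of the obstacle problem does not vanish on the boundary. For stationary singular control in several dimensions, Chen and Qian \cite{CQ} proved Lipschitz regularity away from corners under a uniform curvature condition.

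Singularities have been studied mostly for forcing terms that do not vanish, see \cite{BDM,LM}. Schaeffer \cite{Sch77} showed that $C^\infty$ obstacles can produce wild singular sets in the planar elliptic problem. For the melting Stefan problem, the singular times have dimension zero by Figalli, Ros-Oton and Serra \cite{FRS} in the plane and by Long \cite{Long} in all dimensions. Long also gives examples with many singular times when the coefficients vary. Yeressian \cite{Ye} and Liu \cite{Liu} treated particular vanishing forcing terms in the elliptic case. We know of no earlier description of the singular times that a vanishing forcing term can create in the parabolic problem.

Our starting point is the paper of Yang \cite{Yang}, where a time inhomogeneous control problem is solved under the hypothesis that both free boundaries are $C^1$. That paper regards the hypothesis as critical and leaves the regularity of the boundaries open. Its holding cost is strictly convex, but the second derivative of the cost may vanish. We show that a free boundary can then touch the curve on which the forcing term changes sign, and that the $C^1$ hypothesis can fail badly.

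We work in Yang's model with smooth data and with control costs that do not depend on the state (Assumptions \ref{as1} and \ref{as2}). The diffusion, the control costs and the terminal cost are fixed, and only the holding cost varies. Let $\Sigma\subset(0,T)$ be the set of times at which the lower boundary is not differentiable. The upper boundary is symmetric. There are two main results.

First, a compact set $K\subset(0,T)$ equals $\Sigma$ for some $C^\infty$ holding cost if and only if
\begin{equation}\label{D}
\lim_{\eps\downarrow0}\ \sup_{t\in K}\int_0^\eps\sqrt{\frac1\delta\log\frac1{\ell_K(t,\delta)}}\;d\delta=0,
\end{equation}
where $\ell_K(t,\delta)$ is the length of the longest interval in $[t,t+\delta]\setminus K$. On $K$ the boundary can equal any given negative continuous function (Theorems \ref{necessary} and \ref{classification}).

Second, when the holding and control costs are of Gevrey class $\nu$, there are three regimes (Theorems \ref{gevrey}, \ref{fat} and \ref{thin}).
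\begin{enumerate}
\item For $\nu=1$, the analytic case, $\Sigma$ is finite and can be nonempty.
\item For $1<\nu\leqslant2$, $\Sigma$ has Hausdorff dimension zero and can be a Cantor set.
\item For $\nu>2$, the Lebesgue measure of $\Sigma$ can be arbitrarily close to $T$.
\end{enumerate}

The paper is organized as follows. Section \ref{form} states the problem. In Section \ref{game} we identify $\Sigma$ as a contact set, and in Section \ref{control} we check that reflection remains optimal. These two sections use mostly classical methods. Section \ref{restrict} proves the restrictions on $\Sigma$, and Section \ref{construct} constructs the examples. We end with concluding remarks.

\section{Problem Formulation}\label{form}

We keep the notation of \cite{Yang}. A control $\mathcal S=(A^{(1)},A^{(2)})$ is a pair of adapted, right continuous, nondecreasing processes. The state follows
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dB_t+dA^{(1)}_t-dA^{(2)}_t,\qquad X_{s-}=x,
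\]
where $\mu(x)=cx+d$. The cost to be minimized is
\[
k_{\mathcal S}(s,x)=\EE\Big\{\int_s^TH(t,X_t)dt+\sum_{i=1}^2\int_{[s,T]}e^{-ct}f_i(t)\,dA^{(i)}_t+G(X_T)\Big\},
\]
with $H(t,x)=\int_0^xh(t,y)dy$ and $G(x)=\int_0^xe^{-cT}g(y)dy$.

\begin{assumption}\label{as1}
The functions $\sigma,f_1,f_2,g$ are $C^\infty$. We have $\inf\sigma>0$, and $\sigma,\sigma',\sigma''$ are bounded. On $[0,T]$, $0<f_i<M$ and $f_i'<0$. The function $g$ is nondecreasing, $g(0)=0$, and there are $A<0<B$ with $g=-f_1(T)$ on $(-\infty,A]$ and $g=f_2(T)$ on $[B,\infty)$.
\end{assumption}

These data are fixed throughout. The reader may think of Brownian motion with $f_1=f_2=e^{-t}$.

\begin{assumption}\label{as2}
The function $h\in C^\infty([0,T]\times\R)$ is strictly increasing in $y$, $h(t,0)=0$, and $h,h_t$ are bounded. For each $t$ the functions
\[
\Phi(t,y)=e^{ct}h(t,y)-f_1'(t),\qquad \Phi_2(t,y)=e^{ct}h(t,y)+f_2'(t)
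\]
have zeros in $y$, denoted by $a(t)$ and $b(t)$ respectively.
\end{assumption}

Let $\cH$ be the class of all such $h$. Strict monotonicity implies that $a,b$ are continuous and that $a<0<b$. We shall see that these data satisfy Assumptions 3.1--3.4 of \cite{Yang}. The cone conditions on the solution in \cite[Assumptions 3.5, 3.6]{Yang} are not imposed.

For $\nu\geqslant1$, a smooth function $F$ belongs to the Gevrey class $\cG^\nu$ if on each compact set there is a constant $C$ with $|\partial^\alpha F|\leqslant C^{|\alpha|+1}(|\alpha|!)^\nu$ for all $\alpha$. The letter $C$ may change its value from line to line.

\section{Time Inhomogeneous Dynkin Game}\label{game}

Let $h\in\cH$. Let $dY_t=(\sigma\sigma'+\mu)(Y_t)dt+\sigma(Y_t)dB_t$ with $Y_s=x$, and let $\cL=\partial_t+\frac12\sigma^2\partial_{yy}+(\sigma\sigma'+\mu)\partial_y$. The value of the game is
\begin{align*}
V(s,x)=\inf_{\tau_1}\sup_{\tau_2}\EE\Big\{&\int_s^{\tau_1\wedge\tau_2}e^{ct}h(t,Y_t)dt-f_1(\tau_2)1_{(\tau_2\leqslant\tau_1,\,\tau_2<T)}\\
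&+f_2(\tau_1)1_{(\tau_1<\tau_2)}+g(Y_T)1_{(\tau_1=\tau_2=T)}\Big\},
\end{align*}
over stopping times with values in $[s,T]$. We use the following classical result, see \cite{Fr73,BL}. The linear growth of the drift does not affect its proof by penalization, since the penalty terms are bounded by $\sup|\Phi|+\sup|\Phi_2|$ and the estimates are local.

\begin{theorem}\label{classical}
The function $V$ belongs to $W^{1,2}_p((0,T)\times(-r,r))$ for all finite $p,r$, and $V,V_y$ are continuous on $[0,T]\times\R$. Moreover $-f_1\leqslant V\leqslant f_2$ and $V(T,\cdot)=g$. Almost everywhere, $\cL V+e^{ct}h\leqslant0$ on $\{V<f_2\}$ and $\cL V+e^{ct}h\geqslant0$ on $\{V>-f_1\}$.
\end{theorem}

Dynkin's formula and the maximum principle hold for functions of this regularity. Put $u=V+f_1$, so that $0\leqslant u\leqslant2M$.

\begin{proposition}\label{basic}
The function $V$ is nondecreasing in $y$ and uniformly Lipschitz in $t$. There are functions $\ta,\tb$ on $[0,T)$ and constants $\tilde A,\tilde B$, with $\tilde A\leqslant\ta\leqslant a$ and $b\leqslant\tb\leqslant\tilde B$, such that for $t<T$
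\[
V(t,y)=-f_1(t)\iff y\leqslant\ta(t),\qquad V(t,y)=f_2(t)\iff y\geqslant\tb(t).
\]
\end{proposition}

\begin{proof}
Monotonicity follows from pathwise comparison for $Y$. Since $\cL g$ is bounded, $|V(T-\delta,\cdot)-g|\leqslant C\delta$. Now $V(t,y)$ is the value of the game on $[t,T-\delta]$ with terminal payoff $V(T-\delta,\cdot)$. After a time shift, its payoffs differ by at most $C\delta$ from those of the game on $[t+\delta,T]$. This gives the Lipschitz bound.

If $u$ vanished at a point with $t<T$ and $\Phi>0$, then $\cL u\leqslant-\Phi<0$ nearby, and Dynkin's formula would give $u>0$ there. So $u>0$ for $y>a(t)$.

Let $y_*=\min(A,\min a)-1$. Take a smooth nonincreasing $\chi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(y)=\chi_0(\eps\log(y/y_*))$ for $y\leqslant y_*$ and $\chi=1$ elsewhere. Then $|\cL\chi|\leqslant C\eps1_{(y<y_*)}$. For small $\eps$ we therefore have $\Phi+2M\cL\chi\leqslant0$ below the curve $a$. Let $\chi$ vanish on $(-\infty,\tilde A]$, and let $\tau_a$ be the hitting time of $a$. For $y\leqslant\tilde A$ and $\tau\leqslant\tau_a\wedge T$,
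\begin{equation}\label{far}
\EE_{(t,y)}\Big\{\int_t^\tau\Phi(r,Y_r)dr+2M\chi(Y_\tau)\Big\}\leqslant0.
\end{equation}
Take for $\tau$ the first zero of $u(r,Y_r)$, capped at $\tau_a\wedge T$. Then $\cL u=-\Phi$ before $\tau$ and $u(\tau,Y_\tau)\leqslant2M\chi(Y_\tau)$, so $u(t,y)=0$. This defines $\ta$. The upper boundary is treated in the same way.
\end{proof}

Inequality (\ref{far}) with $\tau=\tau_a\wedge T$, and its mirror image, give Assumption 3.4 of \cite{Yang}. Here $A,B$ are replaced by $\min(A,a(T))$ and $\max(B,b(T))$, and Assumptions 3.1--3.3 there are immediate. We write $E=\{t<T,\ \ta(t)<y<\tb(t)\}$ for the continuation region.

For the rest of this section we use $\int_0^ydz/\sigma(z)$ as the space variable and keep the same letters. Then $\cL=\partial_t+\frac12\partial_{yy}+\beta(y)\partial_y$ with $\beta$ smooth. All arguments take place in $\tilde A-2\leqslant y\leqslant\tilde B+2$, where $|\beta|,|\beta'|\leqslant\lambda$ for some $\lambda$. Let $L$ be a Lipschitz constant in $t$ for both $u$ and $\Phi$. Almost everywhere in $\{y<\min b\}$,
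\begin{equation}\label{ueq}
\cL u=-\Phi1_{(u>0)}\leqslant-\Phi .
\end{equation}
In $E$ the function $u$ is smooth, and $v=e^{-\lambda t}u_y\geqslant0$ satisfies
\begin{equation}\label{veq}
\cL v\leqslant-e^{-\lambda t}\Phi_y\leqslant0 .
\end{equation}
In fact $v>0$ in $E$. Otherwise the strong maximum principle would make $v$, and hence $\Phi_y$, vanish on an open set.

The next lemma uses Caffarelli's method of directional monotonicity \cite{Caf}.

\begin{lemma}\label{cone}
Let $t_0<T$ and $\tilde A-1\leqslant y_0<a(t_0)$. There is a constant $\Lambda$ such that $|u_t|\leqslant\Lambda u_y$ almost everywhere near $(t_0,y_0)$.
\end{lemma}

\begin{proof}
Choose $r<1/2$ with $t_0+3r<T$ such that $\Phi\leqslant-c_0<0$ on
\[
Q=\{t\geqslant0,\ |t-t_0|\leqslant2r,\ |y-y_0|\leqslant2r\}.
\]
Fix $(t_1,y_1)\in E$ within distance $r$ of $(t_0,y_0)$, with $t_1>0$. Put $P=(y-y_1)^2+t-t_1$, so that $\cL P\leqslant C_0:=2+3\lambda$ on $Q$. Let $N=(L+1)/r^2$ and $N'=(L+NC_0)/c_0$. Since $v>0$ on the compact set $Q\cap\{N'u\geqslant1\}$, there is a $\Lambda$ with $N'u\leqslant1+\Lambda v$ on $Q$. For small $\delta\neq0$ consider
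\[
F=\Lambda v+\frac{u(t+\delta,y)-u(t,y)}{|\delta|}-N'u+NP
\]
on $E\cap\{t_1\leqslant t<t_1+r,\ |y-y_1|<r\}$. By (\ref{ueq}) and (\ref{veq}), $\cL F\leqslant L-N'c_0+NC_0=0$. When the process leaves this set, either $u=0$ or $P\geqslant r^2$. In both cases $F\geqslant0$. Hence $F(t_1,y_1)\geqslant0$, and letting $\delta\to0\pm$ gives $|u_t|\leqslant\Lambda v\leqslant\Lambda u_y$ at $(t_1,y_1)$. On $\{u=0\}$ we have $u_t=0$ almost everywhere.
\end{proof}

All our restrictions on the singular times come from one barrier. Let $R=3\pi/2$. Define $\psi(z)=e^z\sin z$ on $[0,R/2]$ and $\psi(R-z)=\psi(z)$. Then $\psi\in C^2[0,R]$, its maximum is at $R/2$, and
\[
\tfrac12\psi''-|\psi'|+\psi=0.
\]
Fix $q_0>\max(1,2\lambda,R/\min b)$. A \emph{tube} with parameter $q\geqslant q_0$ is a set
\[
\{t_0\leqslant t\leqslant t_1,\ 0<z<R\},\qquad z=q(y-\xi(t)),
\]
where $t_1<T$ and the lower side $\xi:[t_0,t_1]\to[\tilde A-1,0]$ is $C^1$ with $|\xi'|\leqslant q/2$. Its \emph{top} is the closure of its section at $t_1$.

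\begin{lemma}\label{tube}
In a tube put $\psi_0=e^{-q^2(t_1-t)}\psi(z)/\max\psi$.
\begin{enumerate}
\item[(i)] If the tube lies in $E$, then $v\geqslant\psi_0\min_{\rm top}v$ in the tube.
\item[(ii)] If $\xi(t_0)=\ta(t_0)$ and $\Phi(t,\xi(t))\geqslant-\kappa$ on $[t_0,t_1]$, where $\kappa\geqslant0$, then
\[
u(t_1,\xi(t_1))\leqslant C\kappa\,q^{-2}e^{q^2(t_1-t_0)}
\]
with an absolute constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\beta-\xi'|\leqslant q$, every function $F(z)$ satisfies $|\cL F-\frac12q^2F''|\leqslant q^2|F'|$. Hence $\cL\psi_0\geqslant0$, and (i) follows from (\ref{veq}).

For (ii), let $\zeta(0)=0$ and $\zeta'(z)=e^{2(R-z)}-1$, so that $\zeta\geqslant0$ and $\frac12\zeta''+|\zeta'|=-1$ on $[0,R]$. Put
\[
\underline u=u(t_1,\xi(t_1))\psi_0-\kappa q^{-2}\zeta(z).
\]
As $\Phi$ increases in $y$, we have $\cL\underline u\geqslant\kappa\geqslant\cL u$ in the tube. On the sides $\underline u\leqslant0\leqslant u$, and on the top $\underline u\leqslant u$ because $u$ is nondecreasing. So $\underline u\leqslant u$ throughout. At $(t_0,\xi(t_0))$ both functions vanish and $u_y=0$. Therefore $\underline u_y\leqslant0$ at that point, which is the claim.
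\end{proof}

\begin{theorem}\label{contact}
Under Assumptions \ref{as1} and \ref{as2}, the boundaries $\ta,\tb$ are continuous on $[0,T)$. Let $t_0\in(0,T)$. If $\ta(t_0)<a(t_0)$, then $\ta$ is $C^\infty$ near $t_0$. If $\ta(t_0)=a(t_0)$, then
\[
\limsup_{\delta\downarrow0}\frac{\ta(t_0+\delta)-\ta(t_0)}{\delta}=+\infty .
\]
\end{theorem}

\begin{proof}
The function $\ta$ is upper semicontinuous because $\{u=0\}$ is closed. For $y$ slightly below $\ta(t_0)$ and $t$ near $t_0$, Lemma \ref{cone} gives $u(t,y-\Lambda|t-t_0|)\leqslant u(t_0,y)=0$. So $\ta$ is continuous, and by symmetry so is $\tb$.

Suppose $\ta(t_0)<a(t_0)$. By Lemma \ref{cone}, $\ta$ is Lipschitz near $t_0$, and $u_t$, like $u_y$, tends to zero at the boundary. We apply the usual bootstrap, cf.\ \cite{Sch76}. In $E$ we have $\cL u_t=-\Phi_t$ and $(\cL+\beta')u_y=-\Phi_y$. In the variable $y-\ta(t)$, these equations have the bounded drift $\beta-\ta'$ and zero data on a flat boundary. By the boundary $L^p$ estimates \cite{Lie}, $u_{ty}$ and $u_{yy}$ are H\"older continuous up to the boundary, where $u_{yy}=-2\Phi>0$. The curves $\{u_y=\eps\}$ have slope $-u_{ty}/u_{yy}$. Letting $\eps\downarrow0$ gives
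\[
\ta'(t)=\frac{u_{ty}}{2\Phi}(t,\ta(t)+).
\]
Thus $\ta'$ is H\"older continuous. If $\ta'\in C^\gamma$ with $2\gamma$ not an integer, the boundary Schauder estimates \cite{Lie} put the right side in $C^{\gamma+1/2}$. Hence $\ta$ is $C^\infty$ near $t_0$.

Suppose now that $y_0=\ta(t_0)=a(t_0)$ and that the upper limit is not $+\infty$. Then $\ta(t)<\xi(t):=y_0+S(t-t_0)$ on a short interval $(t_0,t_1]$, for some $S>0$. Lemma \ref{tube}(i) gives $u_y\geqslant c_1(y-\xi(t))$ in the lower half of a tube with side $\xi$, with $c_1>0$. So $u(t_0+\delta,y_0+\sqrt\delta)\geqslant c_1\delta/4$ for small $\delta$. On the segment from $(t_0,y_0)$ to $(t_0+\delta,y_0+\sqrt\delta)$ we have $\Phi\geqslant-L\delta$. Lemma \ref{tube}(ii) with $q=2/\sqrt\delta$ bounds the same value of $u$ by $C\delta^2$, a contradiction.
\end{proof}

The last step is a form of Hopf's lemma, which is used for a similar purpose in, e.g., \cite{CE}. The theorem does not depend on the choice of the space variable. Since $\ta\leqslant a$, it shows that
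\begin{equation}\label{Sigma}
\Sigma=\{t\in(0,T):\ta(t)=a(t)\}\subset\{t: a\text{ is not differentiable at }t\}.
\end{equation}
In particular $\Sigma$ is empty if $h_y>0$ everywhere.

\section{Time Inhomogeneous Singular Control}\label{control}

The verification argument of \cite[Theorem 4.2]{Yang} needs no differentiability of the boundaries. We record this so that the examples below apply to the control problem. In the original space variable, define
\[
W(s,x)=\int_0^xe^{-cs}V(s,y)dy+\int_s^Te^{-ct}\big(\tfrac12\sigma^2V_y+\mu V\big)(t,0)\,dt .
\]

\begin{theorem}\label{verify}
Under Assumptions \ref{as1} and \ref{as2}, $W\in C^{1,2}([0,T)\times\R)$ solves
\[
\min\big\{W_s+\tfrac12\sigma^2W_{xx}+\mu W_x+H,\ W_x+e^{-cs}f_1,\ e^{-cs}f_2-W_x\big\}=0,\qquad W(T,\cdot)=G.
\]
Moreover $W=\min_{\mathcal S}k_{\mathcal S}$, and reflection in $[\ta(t),\tb(t)]$, after a possible initial jump, is optimal.
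\end{theorem}

\begin{proof}
Since $\mu'=c$, integrating $e^{-cs}\cL V+h$ from $0$ to $x$ gives
\[
W_s+\tfrac12\sigma^2W_{xx}+\mu W_x+H=e^{-cs}\int_0^x\big(\Phi1_{(y<\ta(s))}+\Phi_21_{(y>\tb(s))}\big)(s,y)\,dy .
\]
The right side is continuous, nonnegative, and zero between the boundaries. As $W_x=e^{-cs}V$ and $W_{xx}$ are continuous, so is $W_s$, and the equation follows.

Since $H,G\geqslant0$, a control of finite cost has integrable variation. As $\sigma W_x$ is bounded, It\^o's formula gives $W\leqslant k_{\mathcal S}$. On $[s,T']$ with $T'<T$, the Skorokhod map for two separated continuous curves is Lipschitz in the uniform norm \cite{BKR}, so the reflected equation has a unique solution. For this control It\^o's formula gives equality up to $T'$, with terminal cost $W(T',X_{T'})$. The state is bounded and $\min f_i>0$, so the expected variation stays bounded as $T'\uparrow T$. Passing to the limit completes the proof.
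\end{proof}

\section{Restrictions on the Singular Times}\label{restrict}

If the singular times are very dense, the forcing term is very small along the boundary, and Lemma \ref{tube}(ii) makes $u$ very small nearby. Lemma \ref{tube}(i) limits how small $u$ can be. In the next two proofs we use the space variable of that lemma.

\begin{theorem}\label{necessary}
Under Assumptions \ref{as1} and \ref{as2}, every nonempty compact set $K\subset\Sigma$ satisfies (\ref{D}).
\end{theorem}

\begin{proof}
Fix $T'\in(\max K,T)$, and let $\omega$ be the modulus of continuity of $\ta$ on $[0,T']$. Choose $n_0$ with
\[
\max K+4^{1-n_0}\leqslant T',\qquad2^{n_0}\geqslant q_0,\qquad20\big(\omega(4^{1-n_0})+2^{-n_0}\big)<\min|a| .
\]
These conditions ensure that the sets used below are tubes. No constant will depend on $t\in K$. Put $t_n=t+4^{-n}$ and $m_n=\max_{[t,t_n]}\ta$. For $n\geqslant n_0$ let
\[
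\Delta_n=m_{n-1}-m_n,\qquad D_n=1+2^n\Delta_n,\qquad J_n=[m_{n-1}+2^{-n},\,m_{n-1}+3\cdot2^{-n}],
\]
and let $v_n=\min_{J_n}v(t_n,\cdot)$. By compactness, $v_{n_0}\geqslant c_0>0$.

\emph{A lower bound for $u$.} Join any point of $\{t_{n+1}\}\times J_{n+1}$ to the midpoint of $\{t_n\}\times J_n$. This segment lies at or above $m_n+2^{-n-1}$, and its slope is between $0$ and $2^{n+1}D_n$. The tube centred on it with $q=10\cdot2^nD_n$ has half-width less than $2^{-n-2}$. So it lies in $E$, and its top lies in $J_n$. Lemma \ref{tube}(i) gives $v_{n+1}\geqslant e^{-100D_n^2}v_n$. Integrating $u_y$ over $J_n$, we get
\begin{equation}\label{lower}
u(t_n,y)\geqslant c_02^{-n}\exp\Big(-100\sum_{j=n_0}^{n-1}D_j^2\Big),\qquad y\geqslant\max J_n .
\end{equation}

\emph{An upper bound for $u$.} Choose $t'\in[t,t_{n+1}]$ with $\ta(t')=m_{n+1}$, and put $S=4^{n+1}(\max J_n-m_{n+1})$. Let $t''$ maximize $\ta(r)-Sr$ over $r\in[t',t_n]$, and define
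\[
\xi(r)=\ta(t'')+S(r-t''),\qquad t''\leqslant r\leqslant t_n .
\]
We have $0\leqslant S(t''-t')\leqslant\ta(t'')-m_{n+1}\leqslant S4^{-n-1}$. Hence $t_n-t''\geqslant2\cdot4^{-n-1}$ and $\xi(t_n)\geqslant\max J_n$. The choice of $t'$ and $t''$ also gives $\xi(r)\geqslant\max_{[t,r]}\ta$.

For $r\in[t'',t_n]$, let $r'$ be the last point of $K$ in $[t,r]$. Then $r-r'\leqslant\ell_K(t,4^{-n})$, and $\Phi(r',\ta(r'))=0$ by (\ref{Sigma}). Therefore
\[
\Phi(r,\xi(r))\geqslant\Phi(r,\ta(r'))\geqslant-L\,\ell_K(t,4^{-n}).
\]
Apply Lemma \ref{tube}(ii) with $q=2S$. Since $q^24^{-n}\leqslant C(D_n^2+D_{n+1}^2)$, we obtain
\begin{equation}\label{upper}
u(t_n,\xi(t_n))\leqslant C\,\ell_K(t,4^{-n})\exp\big(C(D_n^2+D_{n+1}^2)\big).
\end{equation}

\emph{Summation.} As $D_j\geqslant1$, (\ref{lower}) and (\ref{upper}) give
\[
\log\frac1{\ell_K(t,4^{-n})}\leqslant C\sum_{j=n_0}^{n+1}D_j^2\leqslant C\Big(\sum_{j=n_0}^{n+1}D_j\Big)^2 .
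\]
The function $\ell_K(t,\cdot)$ is nondecreasing. So for $N\geqslant2n_0$ the integral in (\ref{D}) over $(0,4^{-N})$ is at most
\[
C\sum_{n>N}2^{-n}\sum_{j=n_0}^{n+1}D_j\leqslant C\sum_{j\geqslant n_0}\min(1,2^{j-N})(2^{-j}+\Delta_j)\leqslant C2^{-N/2}+C\omega(4^{1-N/2}).
\]
In the last step we split the sum at $j=N/2$ and used that $\sum\Delta_j$ telescopes. The right side tends to zero.
\end{proof}

The next lemma is the source of the Gevrey index $2$, which is familiar from the classical theory of the heat equation. Its statement does not depend on the space variable.

\begin{lemma}\label{notflat}
Let $t_0\in(0,T)$, and let $\xi_0$ be $C^1$ near $t_0$ with $\xi_0(t_0)=\ta(t_0)$. There is no $\gamma>0$ such that $\Phi(t_0+\delta,\xi_0(t_0+\delta))=O(e^{-\gamma/\delta})$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
Suppose there is. Fix $0<\eps<|\ta(t_0)|$ with $16\eps^2<\gamma$. For small $\delta$, apply Lemma \ref{tube}(ii) on $[t_0,t_0+\delta]$ with $\xi(t)=\xi_0(t)+\eps(t-t_0)/\delta$ and $q=4\eps/\delta$. It gives
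\[
u(t_0+\delta,\xi_0(t_0+\delta)+\eps)\leqslant Ce^{(16\eps^2-\gamma)/\delta}\to0 .
\]
Thus $u(t_0,\ta(t_0)+\eps)=0$, contrary to the definition of $\ta$.
\end{proof}

\begin{theorem}\label{gevrey}
Let Assumptions \ref{as1} and \ref{as2} hold. If $h,f_1\in\cG^2$, then $\Sigma$ has Hausdorff dimension zero. If $h,f_1\in\cG^1$, then $\Sigma$ is finite.
\end{theorem}

\begin{proof}
We use the original space variable, in which $\Phi\in\cG^2$, and two known facts. The class $\cG^2$ is closed under composition and the implicit function theorem holds in it \cite{Ko}. The critical values of a $C^r$ function of one variable have zero $1/r$-dimensional Hausdorff measure \cite[3.4.3]{Fe}.

If $F\in\cG^2$ vanishes to infinite order at $t_0$, Taylor's formula gives $|F(t_0+\delta)|\leqslant C(Cn\delta)^n$ for every $n$. Taking $n=\lfloor1/(eC\delta)\rfloor$ gives $F(t_0+\delta)=O(e^{-\gamma/\delta})$ for some $\gamma>0$. By Lemma \ref{notflat}, at a point of $\Gamma=\{(t,\ta(t)):t\in\Sigma\}$ the function $\Phi$ has a zero of finite order along every $\cG^2$ curve $y=\xi_0(t)$ through that point.

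Applied to constant curves, this shows that $\Gamma$ is covered by the sets
\[
Z_m=\{\partial_t^m\Phi=0,\ \partial_t^{m+1}\Phi\neq0\},\qquad m=0,1,2,\dots
\]
Each $Z_m$ is a countable union of smooth graphs $t=\theta(y)$. At a point of $Z_m$ where $\partial_y\partial_t^m\Phi=0$ we have $\theta'=0$. The times of such points are critical values of countably many $C^\infty$ functions, so they form a set of dimension zero.

Now let $(t_0,y_0)\in\Gamma\cap Z_m$ with $\partial_y\partial_t^m\Phi(t_0,y_0)\neq0$. Near this point $Z_m$ is a $\cG^2$ curve $y=\xi_0(t)$. The zero of $\Phi(t,\xi_0(t))$ at $t_0$ has finite order, so it is isolated. As $\Phi=0$ on $\Gamma$, the point is isolated in $\Gamma\cap Z_m$. There are only countably many such points, and the first claim follows.

Suppose that $\Phi$ is analytic, and let $t_0\in[0,T]$. By the Weierstrass preparation theorem, the zeros of $\Phi$ near $(t_0,a(t_0))$ are those of a square-free polynomial in $y$ with coefficients analytic in $t$. Its discriminant is nonzero for small $|t-t_0|>0$, so the continuous root $a$ is analytic there. By compactness, $a$ is differentiable outside a finite set, and (\ref{Sigma}) applies.
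\end{proof}

\section{Free Boundaries with Prescribed Singular Times}\label{construct}

We use the original space variable. For the process started at $(t,y)$, let
\[
\rho_\eta=(t+\eta)\wedge\inf\{r\geqslant t:|Y_r-y|\geqslant\eta\}.
\]
Suppose $y+\eta<0$ and $t+\eta<T$. If $\tau$ is the first zero of $u(r,Y_r)$, capped at $\rho_\eta$, Dynkin's formula gives
\begin{equation}\label{test}
u(t,y)\leqslant\EE\int_t^\tau\Phi(r,Y_r)dr+2M\,\PP(\tau=\rho_\eta).
\end{equation}
To put $t$ in $\Sigma$ it suffices to make the right side nonpositive at $y=a(t)$. We do so by charging a cost $w(r)$ for waiting. This cost must vanish on the intended singular set, yet it must outweigh the chance of leaving the box.

Let $K\subset(0,T)$ be nonempty and compact. We call $w\in C^\infty(\R)$ a \emph{weight for $K$} if $w\geqslant0$, its zero set is $K$, and the following holds. There are numbers $L_j\geqslant j$ and, for each $t\in K$, a nonincreasing sequence $\delta_j(t)>0$, both indexed by $j\geqslant j_0\geqslant1$, such that
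\begin{equation}\label{weight}
\int_t^{t+\delta_j(t)}w(r)dr\geqslant e^{-L_j},\qquad\sum_j\sqrt{L_{j+1}\delta_j(t)}\ \text{ converges uniformly on }K .
\end{equation}
The next lemma is proved by chaining, in the spirit of Dudley \cite{Du}.

\begin{lemma}\label{chain}
Let $w$ be a weight for $K$, let $\eta\in(0,1)$, and let $y$ range over a bounded set. There is a constant $C_\eta$ such that, for all $t\in K$ and all stopping times $\tau\geqslant t$,
\[
\PP_{(t,y)}(\tau\geqslant\rho_\eta)\leqslant C_\eta\,\EE_{(t,y)}\int_t^\tau w(r)dr .
\]
\end{lemma}

\begin{proof}
We may assume $\tau\leqslant\rho_\eta$. The stopped process $\bar Y_r=Y_{r\wedge\tau}$ then has drift and diffusion coefficient bounded by a constant $C_0$. Write $I=\EE\int_t^\tau w$ and $\delta_j=\delta_j(t)$. By Markov's inequality,
\[
\PP(\tau\geqslant t+\delta_j)\leqslant e^{L_j}I .
\]
Put $z_j=3C_0\sqrt{L_{j+1}\delta_j}$. Choose $J$, independent of $t$, with $\delta_J<\eta$ and $\sum_{j\geqslant J}z_j<\eta$. For $j\geqslant J$, let $F_j$ be the event that $|\bar Y_r-\bar Y_{t+\delta_{j+1}}|>z_j$ for some $r\in[t+\delta_{j+1},t+\delta_j]$.

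The event $F_j$ requires $\tau\geqslant t+\delta_{j+1}$. The drift contributes at most $z_j/3$, so the exponential martingale inequality bounds the conditional probability of $F_j$ at time $t+\delta_{j+1}$ by $2e^{-2L_{j+1}}$. Hence $\PP(F_j)\leqslant2e^{-L_{j+1}}I$. If $\tau<t+\delta_J$ and no $F_j$ occurs, then $|Y_\tau-y|<\eta$ and $\tau<\rho_\eta$. Therefore
\[
\PP(\tau=\rho_\eta)\leqslant\Big(e^{L_J}+2\sum_{j\geqslant J}e^{-L_{j+1}}\Big)I .\qedhere
\]
\end{proof}

We need the standard Gevrey bumps. For $\nu>1$, let $\vartheta(z)=\exp(-z^{-1/(\nu-1)})$ for $z>0$ and $\vartheta(z)=0$ otherwise. Cauchy's estimates give $|\vartheta^{(n)}|\leqslant C^{n+1}(n!)^\nu$ on $\R$. For an open interval $I=(z_1,z_2)$, put $\vartheta_I(z)=\vartheta(z-z_1)\vartheta(z_2-z)$, where an infinite endpoint contributes the factor $1$. These functions satisfy bounds of the same form, uniformly in $I$.

For a compact set $Z\subset\R$, let $w_Z=\sum\vartheta_I$, summed over the components of $\R\setminus Z$. As the components are disjoint, all partial sums satisfy the same derivative bounds. So $w_Z\in\cG^\nu$, $0\leqslant w_Z\leqslant1$, and the zero set of $w_Z$ is $Z$.

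\begin{proposition}\label{realize}
Let Assumption \ref{as1} hold, let $w$ be a weight for $K$, and let $\varphi:[0,T]\to(-\infty,0)$ be continuous. There is an $h\in\cH$ with $\Sigma=K$ and $\ta=\varphi$ on $K$. If $w,f_1\in\cG^\nu$ with $\nu>1$, we can take $h\in\cG^\nu$.
\end{proposition}

\begin{proof}
If no $\nu$ is given, use $\nu=2$ for the bumps. Extend $\varphi$ to $\R$ by constants, and fix $0<\eta_0<\min(1,T-\max K,\frac12\min|\varphi|)$.

Cover the open set $O=\{y<0,\ y\neq\varphi(t)\}$ by open rectangles $I_n\times J_n$, $n\geqslant1$, with sides at most $1$ and closures in $O$. Put
\[
\Psi_n(t,y)=\vartheta_{I_n}(t)\int_{-\infty}^y\vartheta_{J_n}\qquad\text{or}\qquad\Psi_n(t,y)=-\vartheta_{I_n}(t)\int_y^\infty\vartheta_{J_n},
\]
according as the rectangle lies above or below the graph of $\varphi$. Then $|\Psi_n|\leqslant1$, $\Psi_n$ is nondecreasing in $y$, and its closed support misses the graph. So there is an $\eta_n\in(0,\eta_0]$ such that $\Psi_n=0$ on $[t,t+\eta_n]\times[\varphi(t)-\eta_n,\varphi(t)+\eta_n]$ for every $t\in K$. With the constants of Lemma \ref{chain}, choose $\eps_n>0$ such that
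\[
\sum\eps_n\leqslant\min|f_1'|,\qquad\sum\eps_nC_{\eta_n}\leqslant1 .
\]
The $\Psi_n$ satisfy uniform Gevrey bounds, so $\Psi=\sum\eps_n\Psi_n\in\cG^\nu$. It vanishes on the graph of $\varphi$, has $\Psi_y>0$ on $O$, and does not depend on $y$ for $y\geqslant0$.

Let $\Theta\in\cG^\nu$ be nondecreasing, with $\Theta=0$ on $(-\infty,-\eta_0]$ and $\Theta=1$ on $[0,\infty)$. Let $\Lambda=1+2MC_{\eta_0}$ and $C_1>\max|f_2'|$. Define $h=e^{-ct}(\Phi+f_1')$, where
\[
\Phi(t,y)=\Psi(t,y)-\Lambda w(t)+\Theta(y)\big(\Lambda w(t)-f_1'(t)-\Psi(t,0)\big)+C_1\vartheta(y).
\]
The factor of $\Theta$ is nonnegative, so $\Phi_y>0$ on $O$. For $y\geqslant0$ we have $e^{ct}h=C_1\vartheta(y)$. Also $\Phi(t,\varphi(t))=-\Lambda w(t)\leqslant0$. It follows that $h\in\cH$, with the stated regularity.

If $t\notin K$, then $\varphi(t)<a(t)<0$, so $\Phi_y(t,a(t))>0$ and $a$ is smooth near $t$. By (\ref{Sigma}), $t\notin\Sigma$.

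If $t\in K$, then $a(t)=\varphi(t)$. Apply (\ref{test}) with $y=\varphi(t)$ and $\eta=\eta_0$. Before $\rho_{\eta_0}$ we have $\Phi=\Psi-\Lambda w$, and $\int_t^\tau\Psi_n(r,Y_r)dr\leqslant1_{(\tau\geqslant\rho_{\eta_n})}$. By Lemma \ref{chain},
\[
u(t,\varphi(t))\leqslant\Big(\sum\eps_nC_{\eta_n}-\Lambda+2MC_{\eta_0}\Big)\,\EE\int_t^\tau w(r)dr\leqslant0 .
\]
Hence $\ta(t)=a(t)=\varphi(t)$, and $t\in\Sigma$.
\end{proof}

\begin{theorem}\label{classification}
Let Assumption \ref{as1} hold. For a nonempty compact set $K\subset(0,T)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $K\subset\Sigma$ for some $h\in\cH$.
\item[(ii)] $K$ satisfies (\ref{D}).
\item[(iii)] For every continuous $\varphi:[0,T]\to(-\infty,0)$ there is an $h\in\cH$ with $\Sigma=K$ and $\ta=\varphi$ on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{necessary}. Assume (ii). By Proposition \ref{realize} it suffices to find a weight. For $j\geqslant1$ and $t\in K$, put
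\[
r_j=\exp(-2^j),\qquad\delta_j(t)=\inf\{\delta>0:\dist(t+\delta,K)\geqslant r_j\}.
\]
If $\delta<\delta_j(t)$, then $\ell_K(t,\delta)\leqslant2r_j$, so $\log(1/\ell_K(t,\delta))\geqslant2^{j-1}$. With (\ref{D}) this shows that $\delta_j\to0$ uniformly on $K$. Summing a geometric series, we also get for large $J$
\[
\sum_{j\geqslant J}\sqrt{2^j\delta_j(t)}=\int_0^{\delta_J(t)}\sum_{j\geqslant J}2^{j/2}1_{(\delta<\delta_j(t))}\frac{d\delta}{2\sqrt\delta}\leqslant C\int_0^{\delta_J(t)}\sqrt{\frac1\delta\log\frac1{\ell_K(t,\delta)}}\,d\delta .
\]
So these tails tend to zero uniformly. Choose $J_1<J_2<\cdots$ such that the tail from $J_i$ is at most $2^{-i}$. Put $N_j=i$ for $J_i<j\leqslant J_{i+1}$ and $N_j=1$ for $j\leqslant J_1$. With $L_j=(N_j+2)2^j$, the series in (\ref{weight}) converges uniformly.

By mollification, take smooth $\chi_j:\R\to[0,1]$ with $\chi_j=0$ where $\dist(\cdot,K)\leqslant r_j/4$, $\chi_j=1$ where $\dist(\cdot,K)\geqslant r_j/2$, and $|\chi_j^{(m)}|\leqslant C_mr_j^{-m}$. Since $N_j\to\infty$, the function $w=\sum r_j^{N_j}\chi_j$ is $C^\infty$. Its zero set is $K$. On the final part of $[t,t+\delta_j(t)]$ of length $r_j/2$ we have $\chi_j=1$. So the integral in (\ref{weight}) is at least $r_j^{N_j+1}/2\geqslant e^{-L_j}$.
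\end{proof}

\begin{remark}
Condition (\ref{D}) is not a condition on measure or dimension. Let $K$ consist of $t_0$ and the points $t_0+(\log n)^{-p}$ for all large $n$. Its gaps at distance $x$ from $t_0$ have length $\exp(-(1+o(1))x^{-1/p})$, so (\ref{D}) holds exactly when $p>1$. For $0<p\leqslant1$ this convergent sequence is never contained in $\Sigma$, although the sets of positive measure in the next theorem can occur.
\end{remark}

\begin{theorem}\label{fat}
Let Assumption \ref{as1} hold with $f_1\in\cG^\nu$ for some $\nu>2$, and let $0<\eps<T$. There is a compact set $K\subset(0,T)$ of measure greater than $T-\eps$ with the following property. For every continuous $\varphi:[0,T]\to(-\infty,0)$ there is an $h\in\cH\cap\cG^\nu$ with $\Sigma=K$ and $\ta=\varphi$ on $K$.
\end{theorem}

\begin{proof}
Let $\gamma=1/(\nu-1)<1$, and choose $p>1$ with $p\gamma<1$. Put
\[
K=[\eps/4,T-\eps/4]\setminus\bigcup_{j\geqslant j_0}\bigcup_{i\in\mathbb Z}\big(i2^{-j},\,i2^{-j}+2^{-pj}\big).
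\]
For large $j_0$ its measure exceeds $T-\eps$. Take $w=w_K$ and $\delta_j=2^{1-j}$. Each interval $[t,t+\delta_j]$ contains a removed interval of length $2^{-pj}$. On the middle half of that interval, $w\geqslant\exp(-2(4\cdot2^{pj})^\gamma)$. So the first part of (\ref{weight}) holds with $L_j=C2^{p\gamma j}$. The second part holds because $p\gamma<1$. Proposition \ref{realize} now applies.
\end{proof}

\begin{remark}
Let $\varphi$ oscillate along a monotone sequence in $K$, with amplitudes that tend to zero slowly enough. Then $\ta$ violates any prescribed modulus of continuity on $K$ and has infinite $p$-variation there for every $p$. The proof of Proposition \ref{realize} uses only the values of $h$ for $y<0$ to locate the singular times. The mirror construction for $y>0$ therefore prescribes those of $\tb$ independently, within $\cG^\nu$ if also $f_2\in\cG^\nu$.
\end{remark}

It remains to show that in Theorem \ref{gevrey} ``finite'' cannot be replaced by ``empty'', nor ``dimension zero'' by ``countable''.

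\begin{theorem}\label{thin}
Let Assumption \ref{as1} hold with $f_1\in\cG^\nu$. There is an $h\in\cH\cap\cG^\nu$ for which $\Sigma$ is a single point if $\nu=1$, and a Cantor set if $\nu>1$.
\end{theorem}

\begin{proof}
For $\nu=1$, let $Z=\{-1\}$ and $w(y)=(y+1)^2/(1+(y+1)^2)$. For $\nu>1$, let $Z\subset[-1,-1/2]$ be a Cantor set and $w=w_Z$. Put $\Psi(y)=\int_0^yw(z)e^{-\eps z^2}dz$. This function is bounded and strictly increasing, its critical set is $Z$, and $-1<\Psi<0$ on $Z$. Fix $\eps$ so small that $\inf\Psi<-1$ and $\sup\Psi>\max|f_2'/f_1'|$. For $\Lambda>0$ define
\[
e^{ct}h(t,y)=|f_1'(t)|e^{\Lambda t}\Psi(y),\qquad\text{so that}\qquad\Phi=|f_1'|\big(1+e^{\Lambda t}\Psi\big).
\]
Then $h\in\cH\cap\cG^\nu$. The curve $a(t)=\Psi^{-1}(-e^{-\Lambda t})$ is smooth except at the times $t_z=\Lambda^{-1}\log(1/|\Psi(z)|)$, $z\in Z$, where $a(t_z)=z$. For large $\Lambda$ these times lie in $(0,T/2)$. By (\ref{Sigma}) it suffices to show that $u(t_z,z)=0$.

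Let $\eta=\min(1,T)/4$. For $t\geqslant t_z$ and $|y-z|\leqslant\eta$, the relations $\Psi'(z)=0$ and $\Psi(y)\leqslant\Psi(-1/4)<0$ give
\[
\Phi(t,y)\leqslant C(y-z)^2-c_0\Lambda(t-t_z),
\]
with $C$ and $c_0>0$ independent of $\Lambda$ and $z$. Let $\tau$ be as in (\ref{test}). Put $I=\EE(\tau-t_z)^2$ and $Y^*=\sup_{[t_z,\tau]}|Y-z|$. The Burkholder-Davis-Gundy inequality gives $\EE(Y^*)^4\leqslant CI$. By the Cauchy-Schwarz and Markov inequalities, both $\EE\int_{t_z}^\tau(Y_r-z)^2dr$ and $\PP(\tau=\rho_\eta)$ are at most $CI$. So (\ref{test}) yields $u(t_z,z)\leqslant(C-c_0\Lambda/2)I\leqslant0$ for large $\Lambda$.
\end{proof}

\section*{Concluding Remarks}

The $C^1$ hypothesis on the free boundaries in \cite{Yang} does not follow from Assumptions 3.1--3.4 there, even for Brownian motion with analytic holding and control costs. Under our Assumptions \ref{as1} and \ref{as2} it is also not needed for a classical solution. The boundaries are always continuous before maturity, and (\ref{D}) describes exactly the compact sets on which they can fail to be differentiable. The largest Gevrey index of the costs that forces smoothness at almost every time is $2$.

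The restrictions in Section \ref{restrict} use the monotonicity of $V+f_1$ in the state. We have not treated control costs that depend on the state, or terminal costs that are not convex. In those cases the stopping regions may also change their topology.

\end{document}
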